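\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{A Short Proof for the Wild Bootstrap of Degenerate Kernel Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of the theorem of Chwialkowski, Sejdinovic and Gretton on the wild bootstrap for degenerate $V$-statistics of $\tau$-dependent processes. The proof conditions on the bootstrap weights, so that one scalar central limit theorem covers both the statistic and its bootstrapped version. This limit theorem and the bound on the higher order terms both follow from one comparison with independent blocks. No limit theorem for dependent variables is assumed. The argument needs only $\tau(r)=o(r^{-3})$ and no second moment of the core, and it also gives convergence conditionally on the data. A binomial factor missing from the printed statement is restored.
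\end{abstract}

\section{Introduction}

Many kernel tests, among them those based on the Maximum Mean Discrepancy (MMD) and the Hilbert--Schmidt Independence Criterion (HSIC), use a $V$-statistic that is degenerate under the null hypothesis. For a time series, the limit of such a statistic depends on the unknown serial dependence. Chwialkowski, Sejdinovic and Gretton \cite[Theorem 1]{CSG} showed that the dependent wild bootstrap \cite{Shao,LN} recovers this limit, whatever the degree of the statistic.

Their proof has two layers. The first reduces the problem to degree two, using a coupling construction, a count of index tuples by their most isolated entry, and a case analysis of the bootstrapped terms \cite[Theorem 4, Lemmas 4--11]{CSG}. The second imports two theorems of Leucht and Neumann \cite[Theorems 2.1, 3.1]{LN}, one for the statistic and one for the bootstrap. Rubenstein, Chwialkowski and Gretton \cite{RCG} shortened the first layer for HSIC and the Lancaster statistic, with bounded kernels and $\beta$-mixing data. They use the Hilbert space central limit theorem of \cite{DSW}, and still rely on \cite{LN}. A recent Hilbert space analysis under near epoch dependence \cite{DFG} is specific to HSIC. Neither treatment covers a general Lipschitz core.

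We replace both layers by a direct argument, which rests on two observations. The first concerns the order of conditioning. If the data are fixed, the bootstrap variance is a lag-window estimator whose consistency must be proved, and a limit theorem is needed for weights whose range of dependence may be almost $n$. If the \emph{weights} are fixed, one has a stationary sequence with slowly varying coefficients, and the original statistic is the case of constant coefficients. The weights then only need to obey a law of large numbers. The second observation is that restricting each index of a $V$-statistic to a residue class leaves small, well separated blocks of observations. This reduces the higher order terms to the independent case.

Several of the devices are classical. Long and short blocks are due to Bernstein \cite{Ber}, and were used for unconditional limits with dependent multipliers in \cite{BK16}. Limit theorems for weighted stationary sums are familiar from time series regression \cite{Han}. Hoeffding \cite{H63} split finitely dependent sums into residue classes. The treatment of a degree two statistic as a squared norm, truncated to finitely many coordinates, follows \cite{LN,DSW}. The use of two independent replicates to obtain a conditional limit goes back to \cite{H52}; see \cite{BK19} for the bootstrap. What we need from these ideas is proved below.

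Section \ref{sec:back} fixes the definitions, Section \ref{sec:main} states the theorem and outlines the argument, and Section \ref{sec:tests} records what it says for MMD and HSIC. The complete proof is in Appendix \ref{app:proofs}.

\section{Background}\label{sec:back}

We write $N=\{1,\dots,n\}$. For $a\in\mathbb R^n$, we put $\bar a=n^{-1}\sum_t a_t$ and $\|a\|_n^2=n^{-1}\sum_t a_t^2$. Constants $C$ may change from line to line and never depend on $n$.

\paragraph{$\tau$-mixing.}
The data come from a strictly stationary process $\{Z_t\}_{t\in\mathbb Z}$ with marginal law $P$ and past $\mathcal F_t=\sigma(Z_s:s\le t)$. Its values lie in a complete separable metric space, such as $\mathbb R^d$, with distance written $|x-y|$. The process is integrable, meaning that $D(x)=\int|x-y|\,P(dy)$ satisfies $ED(Z_0)<\infty$. Product spaces carry the sum of the distances. Let $\kappa(\pi,\pi')$ be the supremum of $|\int g\,d\pi-\int g\,d\pi'|$ over $1$-Lipschitz $g$. The dependence coefficients \cite{DP} are
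\[
\tau(\mathcal M,X)=E\,\kappa(P_{X|\mathcal M},P_X),\qquad
\tau(r)=\sup_{l\ge1}\ \frac1l\sup_{r\le i_1\le\dots\le i_l}\tau\big(\mathcal F_0,(Z_{i_1},\dots,Z_{i_l})\big).
\]
Conditioning on $\mathcal F_0$ shows that, for bounded Lipschitz $f$ and $r\ge1$,
\begin{equation}\label{eq:cov}
|\operatorname{Cov}(f(Z_0),f(Z_r))|\le\|f\|_\infty\Lip(f)\,\tau(r).
\end{equation}

\paragraph{$V$-statistics.}
A \emph{core} is a symmetric function $h$ of $m\ge2$ arguments, here always Lipschitz. Its $V$-statistic and its Hoeffding components are
\begin{gather*}
V_n(h)=n^{-m}\sum_{i\in N^m}h(Z_{i_1},\dots,Z_{i_m}),\\
h_c(z_1,\dots,z_c)=\int h\;d\big[(\delta_{z_1}-P)\otimes\dots\otimes(\delta_{z_c}-P)\otimes P^{\otimes(m-c)}\big].
\end{gather*}
Expanding $\delta_z=(\delta_z-P)+P$ in each argument gives
\begin{equation}\label{eq:hoeff}
h(z_1,\dots,z_m)=\sum_{J\subseteq\{1,\dots,m\}}h_{|J|}\big((z_j)_{j\in J}\big).
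\end{equation}
The components are Lipschitz, with a common constant $L$, and they integrate to zero against $P$ in each argument. Subtracting this zero integral yields
\begin{equation}\label{eq:growth}
|h_c(z_1,\dots,z_c)|\le L\,D(z_j)\qquad\text{for every }j\le c.
\end{equation}
The core is \emph{one-degenerate} if $h_0=h_1=0$. In that case $h_2(x,y)=\int h(x,y,\cdot)\,dP^{\otimes(m-2)}$.

\paragraph{Bootstrapped $V$-statistics.}
A \emph{bootstrap process} is a triangular array $W_t=W_{t,n}$, $t\in N$, with strictly stationary rows, independent of the data, such that
\[
EW_t=0,\qquad \sup_nE|W_t|^{2+\sigma}<\infty,\qquad EW_sW_t=\rho(|s-t|/l_n),\qquad \tau_W(r)\le C\zeta^{r/l_n}.
\]
Here $\sigma>0$, $0<\zeta<1$, $\rho(u)\to\rho(0)=1$ as $u\to0$, $l_n\to\infty$, $l_n=o(n)$, and $\tau_W$ denotes the coefficients of the $n$th row. This is the assumption of \cite{CSG}, less a summability condition on $\rho$ that we do not use. For weights $Q$, let
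\[
B_n(h;Q)=n^{-m}\sum_{i\in N^m}Q_{i_1}Q_{i_2}\,h(Z_{i_1},\dots,Z_{i_m}).
\]
The constant weights $Q=\mathbf 1$ give $V_n(h)$. The two bootstrapped statistics of \cite{CSG} correspond to $Q=W$ and to $Q=\tilde W:=W-\bar W$, and $B_n(h)$ stands for either.

\section{Asymptotics of the statistic and its bootstrap}\label{sec:main}

\begin{theorem}\label{th:main}
Suppose that $\tau(r)=o(r^{-3})$. Let $h$ be a Lipschitz, one-degenerate core of $m$ arguments, with $h_2$ positive definite and $Eh_2(Z_0,Z_0)<\infty$. Then there is a random variable $V$ such that
\begin{enumerate}
\item[(i)] $nV_n(h)$ and $\binom m2\,nB_n(h)$ converge weakly to $V$;
\item[(ii)] $nV_n(h_2)$ and $nB_n(h_2)$ converge weakly to $\binom m2^{-1}V$;
\item[(iii)] the conditional laws of these bootstrapped statistics, given the data, converge to the same limits in the Prokhorov metric, in probability.
\end{enumerate}
\end{theorem}

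The hypotheses are weaker than those of \cite[Theorem 1]{CSG}. Since $\tau$ is nonincreasing, the condition $\sum_r r^2\sqrt{\tau(r)}<\infty$ imposed there forces $\tau(r)=O(r^{-6})$. The standing second moment assumption on $h$ is dropped.

Parts (i) and (ii) are the conclusions of that theorem, with one necessary correction. The arXiv text asserts that $nB_n(h)$, without the factor $\binom m2$, converges to $V$. This agrees with (i) for $m=2$, but fails for $m\ge3$ unless $V=0$. Appendix \ref{app:factor} gives a direct counterexample.

The proof writes $h_2(x,y)=\langle\phi(x),\phi(y)\rangle$ and works with
\begin{equation}\label{eq:S}
S(Q)=n^{-1/2}\sum_{t\in N}Q_t\,\phi(Z_t).
\end{equation}
It has three steps.
\begin{itemize}
\item Components of order three or more are negligible. Hence $nV_n(h)$ is close to $\binom m2\|S(\mathbf 1)\|^2$, and $nB_n(h)$ is close to $\|S(W)\|^2$.
\item One central limit theorem gives $S(\mathbf 1)$ and $S(W)$ the same Gaussian limit.
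\item The same limit theorem, applied to the difference of two independent copies of $W$, gives (iii).
\end{itemize}

\section{Consequences for Kernel Tests}\label{sec:tests}

For MMD with equal sample sizes, the core has $m=2$ and no rescaling is needed. For HSIC, $m=4$, and the statistic $nV_n(h)$ should be compared with $6nB_n(h)$ or $6nB_n(h_2)$. The quadratic time statistic of \cite[Section 4.2]{CSG} is constructed to approximate $6nB_n(h_2)$, so the correction leaves that test unchanged.

\appendix

\section{Proofs}\label{app:proofs}

The hypotheses of Theorem \ref{th:main} hold throughout.

\subsection{Independent blocks and the higher order terms}

The first lemma applies the definition of $\tau$ once per block.

\begin{lemma}\label{lem:blocks}
Let $I_1,\dots,I_k$ be sets of at most $p$ times each, with $\min I_{b+1}-\max I_b\ge q\ge1$. Let the blocks $Z^*_{I_b}$ be independent, each with the law of $Z_{I_b}=(Z_t)_{t\in I_b}$. If a function $F$ of these coordinates satisfies $|F(z)-F(z')|\le\sum_t\lambda_t|z_t-z'_t|$, then
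\[
|EF(Z)-EF(Z^*)|\le p\,\tau(q)\sum_t\lambda_t .
\]
\end{lemma}

\begin{proof}
Take $Z^*$ independent of $Z$, and exchange the blocks for their starred versions one at a time, last block first. When $I_b$ is exchanged, condition on $\mathcal F_s$, where $s=\min I_b-q$, and on the later starred blocks. This fixes all other arguments of $F$ and leaves a function with Lipschitz constant at most $\sum_{t\in I_b}\lambda_t$. It is integrated against $P_{Z_{I_b}|\mathcal F_s}$ before the exchange and against $P_{Z_{I_b}}$ after it. The expected $\kappa$-distance between these laws is at most $p\,\tau(q)$. Now sum over $b$.
\end{proof}

We use this to bound all higher order terms at once, with or without weights.

\begin{lemma}\label{lem:higher}
Let $3\le c\le m$. There are numbers $\eta_n\to0$ such that, for all $a^1,\dots,a^c\in\mathbb R^n$,
\[
T=n^{-c}\sum_{i\in N^c}a^1_{i_1}\cdots a^c_{i_c}\,h_c(Z_{i_1},\dots,Z_{i_c})
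\quad\text{satisfies}\quad
nE|T|\le\eta_n\prod_j\|a^j\|_n .
\]
\end{lemma}

\begin{proof}
Set $a^j_t=0$ for $t\notin N$ and fix an integer $1\le q\le n$. Write $T=\sum_\alpha T_\alpha$, where $T_\alpha$ collects the terms with $i_j\equiv\alpha_j \pmod{cq}$ for all $j$.

Fix $\alpha$. The union of the residue classes $\alpha_1,\dots,\alpha_c$ has at most $c$ points in a period of length $cq$, so some two consecutive points are at least $q$ apart. Cut at this gap in every period. Each resulting block $b$ has at most $c$ points, and contains exactly one time $t(j,b)$ of class $\alpha_j$. Making the blocks independent turns $T_\alpha$ into
\[
T^*_\alpha=n^{-c}\sum_{\mathbf b=(b_1,\dots,b_c)}x^1_{b_1}\cdots x^c_{b_c}\,\xi_{\mathbf b},
\qquad x^j_b=a^j_{t(j,b)},\quad
\xi_{\mathbf b}=h_c\big(Z^*_{t(1,b_1)},\dots,Z^*_{t(c,b_c)}\big).
\]
We claim that, with $|\cdot|_2$ the Euclidean norm and $C$ depending only on $c$ and $L\,ED(Z_0)$,
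\begin{equation}\label{eq:indep}
E|T^*_\alpha|\le Cn^{-c}\prod_j|x^j|_2 .
\end{equation}
For two or more sequences $y^j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_b\prod_j|y^j_b|\le\prod_j|y^j|_2 .
\end{equation}
By \eqref{eq:growth}, $E|\xi_{\mathbf b}|\le L\,ED(Z_0)$, so \eqref{eq:cs} handles the terms with $b_1=\dots=b_c$. Every other $\xi_{\mathbf b}$ has two independent arguments. Using \eqref{eq:growth} once for each gives $E\xi_{\mathbf b}^2\le(L\,ED(Z_0))^2$. Expand the second moment of the sum of these other terms. If a block occurs exactly once among the $2c$ entries of $(\mathbf b,\mathbf b')$, integrating it out gives $E\xi_{\mathbf b}\xi_{\mathbf b'}=0$. Otherwise, equality of entries partitions the $2c$ positions into groups of size at least two. By \eqref{eq:cs}, applied to each group, such a partition contributes at most $Cn^{-2c}\prod_j|x^j|_2^2$. The number of partitions depends only on $c$, and \eqref{eq:indep} follows.

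Lemma \ref{lem:blocks}, applied to $F=|T_\alpha|$ with $p=c$, gives
\[
E|T_\alpha|\le E|T_\alpha^*|+c^2L\,\tau(q)\,n^{-c}\sum_{i\equiv\alpha}|a^1_{i_1}\cdots a^c_{i_c}| .
\]
Sum over $\alpha$. The sequence $x^j$ is the restriction of $a^j$ to the class $\alpha_j$, so $\sum_{\alpha_j}|x^j|_2\le\sqrt{cqn}\,\|a^j\|_n$. Also $\sum_t|a^j_t|\le n\|a^j\|_n$. Since $c\ge3$,
\[
nE|T|\le C\big[n(q/n)^{3/2}+n\tau(q)\big]\prod_j\|a^j\|_n ,
\]
where $C$ does not depend on $q$. For $q=\lceil\varepsilon n^{1/3}\rceil$ the bracket tends to $\varepsilon^{3/2}$. As $\varepsilon>0$ is arbitrary, its minimum over $q$ tends to zero.
\end{proof}

\subsection{Weighted sums}

We begin with a law of large numbers for the weights.

\begin{lemma}\label{lem:weights}
For a bootstrap process and fixed $r\ge0$, we have $\bar W\to0$ and $n^{-1}\sum_{t\le n-r}W_tW_{t+r}\to1$ in $L_1$.
\end{lemma}

\begin{proof}
For bounded Lipschitz $f$, inequality \eqref{eq:cov} applied to $W$ shows that $n^{-1}\sum_tf(W_t)$ has variance at most $Cn^{-1}\sum_{s\ge0}\zeta^{s/l_n}=O(l_n/n)\to0$. The functions $w$ and $w^2$ become bounded and Lipschitz when $w$ is clipped to $[-M,M]$. Clipping changes their averages by $O(M^{-\sigma})$ in $L_1$, uniformly in $n$. Hence $\bar W\to0$ and $\|W\|_n^2\to1$ in $L_1$. The case $r>0$ follows from $E|W_t(W_{t+r}-W_t)|\le(2-2\rho(r/l_n))^{1/2}\to0$.
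\end{proof}

The next lemma serves for both the statistic and the bootstrap. Its block lengths do not depend on $l_n$, because the weights are held fixed.

\begin{lemma}\label{lem:clt}
Let $Q$ be $\mathbf 1$ or a bootstrap process, and let $f$ be bounded and Lipschitz with $\int f\,dP=0$. Put $\gamma(r)=Ef(Z_0)f(Z_r)$ and $v(f)=\sum_{r\in\mathbb Z}\gamma(r)$. Then
\[
E\exp\Big(\ii\,n^{-1/2}\sum_{t\in N}Q_tf(Z_t)\Big)\to e^{-v(f)/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, $\sum_r|\gamma(r)|<\infty$. Divide $N$ into blocks of length $p=\lceil n^{2/5}\rceil$ alternating with gaps of length $q=\lceil n^{1/3}\rceil$; the last piece may be shorter. Let $a_t=Q_t$ if $t$ lies in a block and $|Q_t|\le n^{1/20}$, and let $a_t=0$ otherwise. Then $E\|Q-a\|_n^2\le q/p+Cn^{-\sigma/20}\to0$. Since
\[
E\Big(n^{-1/2}\sum_t(Q_t-a_t)f(Z_t)\Big)^2\le E\|Q-a\|_n^2\sum_r|\gamma(r)|,
\]
we may replace $Q$ by $a$.

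Condition on $a$. By Lemma \ref{lem:blocks}, applied to real and imaginary parts, making the blocks independent changes the expectation by at most $Cp\,\tau(q)\,n^{1/2+1/20}=O(n^{-1/20})$. The normalised block sums are then independent, centred, and bounded by $\delta_n=Cp\,n^{1/20-1/2}=O(n^{-1/20})$. Their variances add up to
\[
s_n^2=\sum_r\gamma(r)c_n(r),\qquad c_n(r)=n^{-1}\sum_{t,\,t+r\text{ in the same block}}a_ta_{t+r}.
\]
Compare each block sum with a centred normal variable of equal variance. By Taylor's formula, their characteristic functions at $1$ differ by at most $\delta_n$ times that variance. The product over the blocks is therefore within $\delta_ns_n^2$ of $e^{-s_n^2/2}$.

It remains to show that $s_n^2\to v(f)$ in $L_1$. Once $q\ge|r|$, we have $c_n(r)=n^{-1}\sum_ta_ta_{t+r}$. This tends to $1$ in $L_1$, by Lemma \ref{lem:weights} (trivially if $Q=\mathbf 1$) and because $E\|Q-a\|_n^2\to0$. As $E|c_n(r)|\le E\|Q\|_n^2=1$, dominated convergence in $r$ finishes the proof.
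\end{proof}

We now choose a feature map whose coordinates are functions of this kind.

\begin{lemma}\label{lem:features}
There is a map $\phi=(e_1,e_2,\dots)$ into $\ell_2$ with $h_2(x,y)=\langle\phi(x),\phi(y)\rangle$, such that each $e_k$ is bounded and Lipschitz with $\int e_k\,dP=0$. Moreover, there are finite numbers $\varepsilon_K\to0$ such that, if $Q$ is $\mathbf 1$ or a bootstrap process, the coordinates of \eqref{eq:S} satisfy
\[
E\sum_{k>K}S_k(Q)^2\le\varepsilon_K\qquad\text{for all $n$ and all }K\ge0 .
\]
\end{lemma}

\begin{proof}
Each function $h_2(\cdot,x)$ is Lipschitz and centred, and it is bounded by \eqref{eq:growth}. Since $h_2$ is continuous, letting $x$ run through a countable dense set gives a family with dense span in the reproducing kernel Hilbert space of $h_2$. Gram--Schmidt yields an orthonormal basis $(e_k)$ of finite linear combinations of this family; we pad it with zeros if it is finite. Parseval's identity gives $h_2(x,y)=\sum_ke_k(x)e_k(y)$.

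Let $r\ge1$, and let $\pi$ be the law of $Z_r$ given $\mathcal F_0$. Since $h_2(x,\cdot)$ is centred and $L$-Lipschitz,
\[
E\big\|E[\phi(Z_r)\mid\mathcal F_0]\big\|^2=E\iint h_2\,d\pi\,d\pi\le L\,E\kappa(\pi,P)\le L\tau(r).
\]
Let $\psi=(e_k)_{k>K}$ and $\theta_K^2=E\|\psi(Z_0)\|^2$. Then $\theta_K\to0$, because $\theta_0^2=Eh_2(Z_0,Z_0)<\infty$. By the last display and Cauchy--Schwarz, $|E\langle\psi(Z_0),\psi(Z_r)\rangle|\le\theta_K\sqrt{L\tau(r)}$. As $|EQ_sQ_t|\le1$, expanding the square shows that we may take $\varepsilon_K=\theta_K^2+2\theta_K\sum_{r\ge1}\sqrt{L\tau(r)}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\paragraph{Reduction to a squared norm.}
Let $Q$ be $\mathbf 1$, $W$ or $\tilde W$, so that $E\bar Q^2\le E\|Q\|_n^2\le1$. Insert \eqref{eq:hoeff} into $nB_n(h;Q)$. In the term indexed by $J$, averaging over an index $i_j$ with $j\notin J$ produces the factor $\bar Q$ if $j\le2$, and the factor $1$ otherwise. Terms with $|J|\le1$ vanish by degeneracy. Terms with $|J|\ge3$ are $o_P(1)$, by Lemma \ref{lem:higher} applied conditionally on $Q$. Sorting the pairs $J$ by the size of $J\cap\{1,2\}$ leaves
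\begin{equation}\label{eq:expansion}
nB_n(h;Q)=\|S(Q)\|^2+2(m-2)\,\bar Q\,\langle S(Q),S(\mathbf 1)\rangle+\binom{m-2}2\bar Q^2\,\|S(\mathbf 1)\|^2+o_P(1).
\end{equation}
For $Q=\mathbf 1$, the three coefficients add up to $\binom m2$. For $Q=W$ or $\tilde W$, we have $\bar Q=o_P(1)$ by Lemma \ref{lem:weights}. Lemma \ref{lem:features} with $K=0$ shows that $\|S(\mathbf 1)\|$ and $\|S(W)\|$ are bounded in probability, and $S(\tilde W)=S(W)-\bar WS(\mathbf 1)$. Consequently, for both bootstraps,
\begin{equation}\label{eq:reduced}
\begin{aligned}
nV_n(h)&=\tbinom m2\|S(\mathbf 1)\|^2+o_P(1), &\qquad nV_n(h_2)&=\|S(\mathbf 1)\|^2,\\
nB_n(h)&=\|S(W)\|^2+o_P(1), & nB_n(h_2)&=\|S(W)\|^2+o_P(1).
\end{aligned}
\end{equation}

\paragraph{The common limit.}
Let $Q$ be $\mathbf 1$ or any bootstrap process, and let a superscript $K$ denote the first $K$ coordinates. For $u\in\mathbb R^K$, Lemma \ref{lem:clt} gives
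\begin{equation}\label{eq:cf}
Ee^{\ii\langle u,S^K(Q)\rangle}\to\chi(u):=\exp\Big(-\tfrac12\,v\Big(\sum_{k\le K}u_ke_k\Big)\Big).
\end{equation}
Since $v$ is a quadratic form, $S^K(Q)$ converges weakly to $G^K$, where $G=(G_k)$ is a centred Gaussian sequence whose law does not depend on $Q$. By Fatou's lemma, $E\sum_{k>K}G_k^2\le\varepsilon_K$; in particular $\|G\|<\infty$ almost surely. For $F\in C_c^\infty(\mathbb R)$, Lemma \ref{lem:features} gives
\begin{equation}\label{eq:tail}
E\big|F(\|S(Q)\|^2)-F(\|S^K(Q)\|^2)\big|\le\Lip(F)\,\varepsilon_K ,
\end{equation}
and the same holds for $G$. Letting $n\to\infty$ and then $K\to\infty$ shows that $\|S(Q)\|^2$ converges weakly to $\|G\|^2$. With \eqref{eq:reduced}, this proves (i) and (ii) for $V=\binom m2\|G\|^2$.

\paragraph{Conditioning on the data.}
Let $W'$ be a copy of $W$, independent of $(W,Z)$. Then $W''=(W-W')/\sqrt2$ is again a bootstrap process. Indeed, it has the same covariances and a bounded moment of order $2+\sigma$. Also $\tau_{W''}\le\sqrt2\,\tau_W$, because $\kappa$ is subadditive over product laws and $\tau(\mathcal M,X)$ cannot increase when $\mathcal M$ shrinks.

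Put $\chi_n(u)=E[e^{\ii\langle u,S^K(W)\rangle}\mid Z]$. Applying \eqref{eq:cf} to $W$ and to $W''$ gives
\[
E\chi_n(u)\to\chi(u),\qquad
E|\chi_n(u)|^2=Ee^{\ii\langle\sqrt2u,\,S^K(W'')\rangle}\to\chi(\sqrt2u)=\chi(u)^2 .
\]
Hence $\chi_n(u)\to\chi(u)$ in $L_2$. For $F\in C_c^\infty(\mathbb R)$, the function $x\mapsto F(\|x\|^2)$ on $\mathbb R^K$ is smooth and compactly supported, so its Fourier transform is integrable. Fourier inversion and dominated convergence give
\[
E\big[F(\|S^K(W)\|^2)\mid Z\big]\to EF(\|G^K\|^2)\quad\text{in }L_1 .
\]
By \eqref{eq:tail} and \eqref{eq:reduced}, $E[F(nB_n(h))\mid Z]\to EF(\|G\|^2)$ in $L_1$, and likewise for $h_2$. Countably many such $F$ determine weak convergence. Thus every subsequence has a further subsequence along which the conditional laws converge weakly almost surely. This is (iii). \qed

\section{A comment on the binomial factor}\label{app:factor}

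Let the $Z_t$ be independent uniform signs, and let $h(z_1,z_2,z_3)=z_1z_2+z_1z_3+z_2z_3$ on $[-1,1]^3$. All hypotheses of \cite[Theorem 1]{CSG} hold, with $h_2(x,y)=xy$. The statistic $nV_n(h)=3(n^{-1/2}\sum_tZ_t)^2$ converges to three times a squared standard normal variable, which has mean $3$. On the other hand, $\sum_t\tilde W_t=0$ gives
\[
nB_n(h;\tilde W)=\Big(n^{-1/2}\sum_t\tilde W_tZ_t\Big)^2 ,
\]
whose mean is $E\|\tilde W\|_n^2\le1$. By Fatou's lemma, any weak limit has mean at most $1$, so the two limits differ.

The discrepancy enters in \cite[Lemma 9]{CSG}, whose conclusion counts all $\binom m2$ pairs $J$. As \eqref{eq:expansion} shows, only $J=\{1,2\}$ survives in the bootstrap. We claim no novelty for the correct normalisation. It is the one used for HSIC in \cite{CSG}, and to our recollection it also appears in the proceedings version of the theorem, stated there for bounded cores.

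\end{document}
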